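\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\renewcommand{\theprop}{A.\arabic{prop}}
\newcommand{\sH}{{\mathscr H}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\E}{{\sf E}}
\renewcommand{\P}{{\sf P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bx}{{\mathbf x}}
\newcommand{\by}{{\mathbf y}}
\newcommand{\bS}{{\mathbf S}}
\newcommand{\bG}{{\mathbf G}}
\newcommand{\bZ}{{\mathbf Z}}

\begin{document}

\title{A Sharp Invariance Principle up to Relabelling for High-Dimensional Functional Time Series}
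\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}
\medskip

Procedures for detecting and grouping structural breaks in $N$ functional time series of length $T$ are usually symmetric functions of the $N$ subject-specific CUSUM processes. Once $N\geq4T$, these processes cannot in general be coupled with their Gaussian counterparts. We show that they can be coupled, uniformly over subjects and time, after the subjects are relabelled. The errors are short-memory linear processes with sub-Gaussian innovations, whose distribution may change over time and whose cross-sectional dependence is unrestricted. Their long-run covariance operators are bounded by one trace-class operator with eigenvalues $\lambda_j$. With $L=\lceil\ln T\rceil$, the worst-case coupling error has the exact order
\[
\frac{\sqrt{\ln N}}{L}\sum_{j\leq L}\sqrt{\lambda_j}+\Big(\sum_{j>L}\lambda_j\Big)^{1/2},
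\]
provided that $N\geq4T$ and this quantity is at most one. The error vanishes whenever $N$ is polynomial in $T$, and no faster growth works for all eigenvalue sequences, even with i.i.d.\ innovations. For real-valued series with time-varying variances, the exact boundary is $\ln N=o((\ln T)^2)$. A multiplier bootstrap satisfies the same upper bound in the presence of breaks of size at most $T^{1/7}$. With a margin of that order, it controls the level of every symmetric CUSUM-based test and gives lower confidence bounds for the number of latent break groups.

\medskip
\noindent{\em Keywords}: bottleneck matching, cross-sectional dependence, CUSUM, functional time series, Gaussian coupling, structural breaks.

\section{Introduction}\label{sec1}

Break analysis for a single functional time series rests on an invariance principle. The partial sums of the errors can be coupled with a Brownian motion in a Hilbert space (e.g., Berkes, Horv\'ath and Rice, 2013), and this one fact calibrates every continuous functional of the CUSUM process (e.g., Aue, Rice and S\"onmez, 2018). Li, Li and Shang (2024) consider $N$ such series, where $N$ may be any power of the length $T$ and each subject has its own break point. They count the subjects whose CUSUM statistics exceed a threshold, in the spirit of Fan, Liao and Yao (2015), cluster the estimated break points, and pool within clusters. These steps involve all $N$ CUSUM processes. Their Gaussian approximation, however, covers only the cross-sectional average and requires weak cross-sectional dependence. The threshold is accordingly set so high that the count vanishes under the null hypothesis.

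\smallskip

We ask whether the whole panel obeys an invariance principle. Earlier work falls into two strands. The first couples the full vector of partial sums with a Gaussian process and needs $N$ to be small relative to $T$; Mies and Steland (2023), for instance, allow $N=o(T^{1/3})$. The second permits large $N$ and treats one type of statistic at a time. It includes sums of squares over independent subjects (Horv\'ath and Hu\v{s}kov\'a, 2012), maxima (Chernozhukov, Chetverikov and Kato, 2013; Jirak, 2015; Zhou and Dette, 2023; Chernozhukov et al., 2026) and the largest few coordinates of a vector (Ding et al., 2025; Song and Feng, 2026). For functional panels, B\"ucher and Decker (2026) approximate the largest CUSUM statistic under unrestricted cross-sectional dependence. Tang, Zhuang and Zhou (2026) average the squared CUSUM norms, and take the Gaussian and bootstrap approximations as assumptions. We know of no approximation for the collection of all $N$ paths when $N$ exceeds $T$ and the dependence is unrestricted.

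\smallskip

In its usual form such an approximation is false: for $N\geq4T$, the error of the best coupling can stay bounded away from zero. But counting, clustering and pooling do not depend on how the subjects are numbered. It is therefore enough to pair each observed path with {\em some} nearby Gaussian path, one to one. Our main result shows that this is possible and determines the worst-case order of the error. We assume linear error processes with sub-Gaussian innovations, and a common trace-class bound on their long-run covariance operators. The innovations may be arbitrarily dependent across subjects, and their distribution may vary over time.

\smallskip

The rate gives a necessary and sufficient growth condition on $N$. In particular, the condition $N=O(T^\kappa)$ used by Li, Li and Shang (2024) is exactly the one under which the principle holds for every trace-class bound. For real-valued panels with time-varying variances the boundary is $\ln N=o((\ln T)^2)$. Thus the collection of paths behaves very differently from its maximum, for which $\ln N$ can be a power of $T$. We also prove a bootstrap version which needs no estimate of the break points. After a margin of the order of the coupling error is allowed, it controls the level of all symmetric CUSUM-based tests, uniformly over the choice of statistic. Inverting these tests gives confidence statements on the latent group structure.

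\smallskip

Section~\ref{sec2} describes the model, Section~\ref{sec3} gives the invariance principle and the lower bounds, Section~\ref{sec4} develops the inference, and Section~\ref{sec5} concludes. The theorems are proved in Appendix A, from propositions which are proved in Appendix B. We write $\sH$ for a separable real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, such as $L_2[0,1]$ or ${\mathbb R}$. The operator norm is $\|\cdot\|_O$ and the indicator function is $I(\cdot)$. A {\em path} is an element $x=(x(1),\dots,x(T))$ of $\sH^T$, with $\|x\|_\infty=\max_t\|x(t)\|$. A {\em panel} is an $N$-tuple of paths $\bx=(x_1,\dots,x_N)$, with $\|\bx\|_\infty=\max_i\|x_i\|_\infty$. A coupling of two random panels is a joint distribution with the given marginals.

\section{Model and assumptions}\label{sec2}

We observe $\sH$-valued variables
\begin{equation}\label{model}
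X_{it}=\mu_i+\delta_iI(t>\tau_i)+\epsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,
\end{equation}
with non-random means $\mu_i$, jumps $\delta_i$ and break points $\tau_i\in\{1,\dots,T-1\}$. The null hypothesis $H_0$ states that all $\delta_i$ are zero.

Fix a non-zero positive semi-definite trace-class operator $\Lambda$ on $\sH$, with eigenvalues $\lambda_1\geq\lambda_2\geq\cdots$ and orthonormal eigenvectors $\psi_j$. We set $\lambda_j=0$ beyond the rank of $\Lambda$. Fix also constants $C_A\geq1$ and $C_\eta\geq2(\tr\Lambda)^{1/2}$.

\begin{assumption}\label{ass1}
(i) The errors have the form
\[
\epsilon_{it}=\sum_{j=0}^\infty\sum_{k=1}^N{\mathbf A}_{ikj}\eta_{k,t-j},\qquad \max_{1\leq i\leq N}\sum_{j=0}^\infty\sum_{k=1}^N(j+1)\|{\mathbf A}_{ikj}\|_O\leq C_A .
\]
The vectors $(\eta_{1t},\dots,\eta_{Nt})$, $t\in{\mathbb Z}$, are independent and centred, and $\E\exp(\|\eta_{it}\|^2/C_\eta^2)\leq2$ for all $i$ and $t$.

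(ii) The variables $\zeta_{it}=\sum_{k=1}^N\big(\sum_{j\geq0}{\mathbf A}_{ikj}\big)\eta_{kt}$ satisfy $\E\langle\zeta_{it},f\rangle^2\leq\langle\Lambda f,f\rangle$ for all $f\in\sH$ and all $i,t$.
\end{assumption}

Part (i) extends the linear process model of Li, Li and Shang (2024), with constants uniform over subjects. It allows lagged spillovers between subjects and time-varying distributions. It imposes no condition on the dependence among $\eta_{1t},\dots,\eta_{Nt}$, so strong common factors are permitted.

Part (ii) is an additional requirement. When the innovations are i.i.d.\ over time, it says that $\Lambda$ bounds the long-run covariance operator of each subject. For a suitable $\Lambda$, it follows from (i) if $\sH$ is finite-dimensional. By the Cauchy--Schwarz inequality, it also holds with $\lambda_j=Cj^{-a}$ if $\sum_jj^a\,\E\langle\zeta_{it},\psi_j\rangle^2\leq C$ for an orthonormal basis $(\psi_j)$ and some $a>1$. For the Fourier basis, this is a bound on a Sobolev norm of order above $1/2$. We explain in Section~\ref{sec3} why (ii) cannot be dropped.

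\smallskip

Let $(\gamma_{1t},\dots,\gamma_{Nt})$, $1\leq t\leq T$, be independent centred Gaussian elements of $\sH^N$ with the same covariance operators as $(\zeta_{1t},\dots,\zeta_{Nt})$. The partial sum panel $\bS$ and its Gaussian counterpart $\bG$ are
\[
S_i(t)=\frac1{\sqrt T}\sum_{s=1}^t\epsilon_{is},\qquad G_i(t)=\frac1{\sqrt T}\sum_{s=1}^t\gamma_{is}.
\]
The CUSUM transform sends a path $x$ to the path $x(t)-(t/T)x(T)$. Applied to each subject in $\bS$ and $\bG$, it gives panels which we call $\bZ^\epsilon$ and $\bZ^G$. Throughout, $c$, $C$, $C_1$ and $T_0$ are positive constants which depend only on $C_A$, $C_\eta$ and $\Lambda$.

\section{Approximating the CUSUM panel}\label{sec3}

We compare panels by the bottleneck distance
\begin{equation}\label{dist}
d(\bx,\by)=\min_\pi\max_{1\leq i\leq N}\|x_i-y_{\pi(i)}\|_\infty ,
\end{equation}
where $\pi$ ranges over the permutations of $\{1,\dots,N\}$. Every subject has to be matched, including the few extreme ones which drive tests against sparse breaks. For a non-random partition $\cG$ of the subjects, $d_\cG$ is defined in the same way, with $\pi$ required to map each class of $\cG$ to itself. The partition with one class gives $d$. The CUSUM transform at most doubles these distances.

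Put $L=\lceil\ln T\rceil$, $\ell=\ln(N\vee T)$ and
\begin{equation}\label{rate}
s_L=\sum_{j\leq L}\sqrt{\lambda_j},\qquad v_L=\Big(\sum_{j>L}\lambda_j\Big)^{1/2},\qquad \rho_{NT}=\frac{\sqrt\ell}{L}\,s_L+v_L .
\end{equation}

\begin{theorem}\label{thm1}
Suppose that Assumption~\ref{ass1} holds, $\rho_{NT}\leq1$, $T\geq T_0$, and $\cG$ has at most $T^{1/20}$ classes. Then there is a coupling of $\bS$ and $\bG$ such that
\begin{equation}\label{upper}
\P\big(d_\cG(\bS,\bG)>C\rho_{NT}\big)\leq T^{-1/4}.
\end{equation}
The same statement holds for $\bZ^\epsilon$ and $\bZ^G$.
\end{theorem}

The partition makes the theorem usable under the alternative. If the subjects in each class share a break point and a jump, then adding the signal to both panels leaves $d_\cG$ unchanged.

The proof rests on a count. With high probability, all $N$ Gaussian paths lie within $C\rho_{NT}$ of a fixed set of $M\leq T^{1/20}$ paths. There are $M^N$ panels with entries in this set, but at most $(N+1)^M$ once the labels are ignored. Hall's marriage theorem then expresses the distance to any family of such panels through five layers of order statistics, and each layer can be smoothed at a cost logarithmic in its size.

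\smallskip

The next theorem shows that the logarithmic rate cannot be improved. Define
\[
\rho_T=\frac{s_L}{\sqrt L}+v_L,\qquad \underline\rho_{NT}=\rho_T+\big(\lambda_{128L+1}\ln N\big)^{1/2}.
\]
Let $\cD$ be the support of the distribution of $\bZ^\epsilon$. A lower bound on the distance from $\bZ^G$ to $\cD$ applies to every coupling of $\bZ^\epsilon$ and $\bZ^G$. Up to a factor of two, it also applies to every coupling of $\bS$ and $\bG$.

\begin{theorem}\label{thm2}
Let $T\geq T_0$ and $N\geq4T$. For each of the following inequalities, there are errors satisfying Assumption~\ref{ass1} for which it holds with probability at least $1-e^{-T}$:
\begin{itemize}
\item[(i)] $d(\bZ^G,\cD)\geq c(\rho_{NT}\wedge1)$;
\item[(ii)] $d(\bZ^G,\cD)\geq c(\underline\rho_{NT}\wedge1)$;
\item[(iii)] $\inf_{\bx\in\cD}\|\bZ^G-\bx\|_\infty\geq c$.
\end{itemize}
The error vectors are independent over time in (i), and i.i.d.\ over time in (ii) and (iii). In all three cases, each subject taken alone is a Gaussian process.
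\end{theorem}

Part (i) matches Theorem~\ref{thm1}. If $4T\leq N\leq T^\kappa$, then $\rho_T/\sqrt2\leq\rho_{NT}\leq\sqrt\kappa\,\rho_T$, so part (ii) matches it within the i.i.d.\ class. For fixed $\kappa$, a panel of $T^\kappa$ subjects is therefore no harder to approximate, in order of magnitude, than a panel of $4T$ subjects.

Part (iii) shows that relabelling is needed. Related obstructions to coupling high-dimensional sums are known (e.g., Zhai, 2018). Part (iii) also explains Assumption~\ref{ass1}(ii). Take its real-valued example and multiply the $N$ series by $N$ orthonormal functions. If the optimal permutation moves subject $i$, both paths with index $i$ have norm at most $d(\bZ^\epsilon,\bZ^G)$. Hence $d(\bZ^\epsilon,\bZ^G)\geq\|\bZ^\epsilon-\bZ^G\|_\infty/2$, and relabelling no longer helps.

\smallskip

Let $N=N_T$ and $T\to\infty$. We say that the invariance principle holds for a class of errors if every sequence of error arrays from the class admits couplings with $d(\bS,\bG)\to0$ in probability.

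\begin{corollary}\label{cor1}
(i) The invariance principle holds for the class defined by Assumption~\ref{ass1} if and only if
\begin{equation}\label{iff}
\sqrt{\ln N}\sum_{j\leq\lceil\ln T\rceil}\sqrt{\lambda_j}=o(\ln T).
\end{equation}

(ii) Let $\sH$ be infinite-dimensional, and restrict Assumption~\ref{ass1} to innovations which are i.i.d.\ over time. The invariance principle holds for every choice of $(\Lambda,C_A,C_\eta)$ if and only if $N=O(T^\kappa)$ for some $\kappa$.
\end{corollary}

Table~\ref{tab1} evaluates these results for polynomial decay. In its last row, $\underline\rho_{NT}$ and $\rho_{NT}$ have the same order, so that row is also sharp for i.i.d.\ innovations.

\begin{table}[ht]
\centering
\caption{The rate for $N\geq4T$, and the exact growth condition under Assumption~\ref{ass1}}\label{tab1}
\medskip
\begin{tabular}{lll}
\toprule
Eigenvalues & Order of $\rho_{NT}$ & Condition \eqref{iff}\\
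\midrule
finite rank, or $\lambda_j\asymp j^{-a}$, $a>2$ & $\sqrt{\ln N}/\ln T$ & $\ln N=o\big((\ln T)^2\big)$\\
$\lambda_j\asymp j^{-2}$ & $\sqrt{\ln N}\,\ln\ln T/\ln T$ & $\ln N=o\big((\ln T/\ln\ln T)^2\big)$\\
$\lambda_j\asymp j^{-a}$, $1<a<2$ & $\sqrt{\ln N}/(\ln T)^{a/2}$ & $\ln N=o\big((\ln T)^a\big)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Testing breaks and bounding the latent structure}\label{sec4}

The covariance of $\bG$ is unknown. We reproduce it from differences of adjacent block sums, a device used for long-run variance estimation by Wu and Zhao (2007). Let $b=\lfloor T^{1/3}\rfloor$, and let $e_1,e_2,\dots$ be independent ${\sf N}(0,1)$ variables, independent of the innovations. For $1\leq k\leq T/(2b)$, define
\begin{equation}\label{boot}
U_{ik}=\sum_{t=2(k-1)b+1}^{(2k-1)b}(X_{i,t+b}-X_{it}),\qquad G_i^*(t)=\frac1{\sqrt T}\sum_{k\leq t/(2b)}e_kU_{ik}.
\end{equation}
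Let $\bZ^*$ be the CUSUM transform of $\bG^*$. The means cancel in \eqref{boot}, and a break affects at most one $U_{ik}$ for each subject.

\begin{theorem}\label{thm3}
Suppose that the conditions of Theorem~\ref{thm1} hold and $\max_i\|\delta_i\|\leq T^{1/7}$. On an event of probability at least $1-T^{-1/10}$, the conditional distribution of $\bZ^*$ given the data and the unconditional distribution of $\bZ^\epsilon$ have a coupling under which $d_\cG(\bZ^*,\bZ^\epsilon)\leq C_1\rho_{NT}$ with probability at least $1-T^{-1/10}$.
\end{theorem}

No minimum jump size is required, and the break points may lie anywhere in the sample.

Call a real Borel function $\Psi$ of a panel {\em symmetric} if it is unchanged by permutations within the classes of $\cG$. Examples are the exceedance count $\sum_iI(\|x_i\|_\infty>\xi)$ behind the power enhancement component, now with any threshold $\xi\geq0$, and functional versions of the statistics of Cho and Fryzlewicz (2015) and Cho (2016). A statistic aimed at $K$ latent break points is
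\begin{equation}\label{Kstat}
\Psi(\bx)=\max_{t_1,\dots,t_K}\sum_{i=1}^N\max_{k\leq K}\big(\|x_i(t_k)\|-\xi\big)_+^2 .
\end{equation}
Statistics obtained by screening, clustering and then averaging the paths within clusters are also symmetric, if ties are broken without using the labels. Since $\Psi$ may be discontinuous, we introduce a margin $h>0$ and set
\[
\Psi^-(\bx)=\inf_{\|\by-\bx\|_\infty<h}\Psi(\by),\qquad \Psi^+(\bx)=\sup_{\|\by-\bx\|_\infty<h}\Psi(\by).
\]
These functions are semicontinuous and hence measurable. For \eqref{Kstat}, $\Psi^-$ is obtained by replacing $\xi$ with $\xi+h$. For $\alpha\in(0,1)$, let $q^*$ be the conditional $(1-\alpha)$-quantile of $\Psi(\bZ^*)$.

\begin{theorem}\label{thm4}
Suppose that the conditions of Theorem~\ref{thm3} hold and $h>C_1\rho_{NT}$. For every non-random symmetric $\Psi$,
\begin{equation}\label{level}
\P\big(\Psi^-(\bZ^\epsilon)>q^*\big)\leq\alpha+2T^{-1/10},\qquad \P\big(\Psi^+(\bZ^\epsilon)\geq q^*\big)\geq\alpha-2T^{-1/10}.
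\end{equation}
If $\Psi$ is also $1$-Lipschitz with respect to $\|\cdot\|_\infty$, then
\begin{equation}\label{exact}
\big|\P\big(\Psi(\bZ^\epsilon)>q^*\big)-\alpha\big|\leq2T^{-1/10}+\sup_{q\in{\mathbb R}}\P\big(|\Psi(\bZ^\epsilon)-q|\leq h\big).
\end{equation}
\end{theorem}

Let $\bZ$ be the observed CUSUM panel, computed from $X_{it}$ in place of $\epsilon_{it}$. Then $\bZ=\bZ^\epsilon+{\mathbf m}(\delta,\tau)$, where
\[
m_i(t)=-T^{-3/2}(t\wedge\tau_i)(T-t\vee\tau_i)\,\delta_i .
\]
The test which rejects $H_0$ when $\Psi^-(\bZ)>q^*$ therefore has level at most $\alpha+2T^{-1/10}$. The second bound in \eqref{level} shows that, asymptotically, any conservativeness comes from the margin. When $N=O(T^\kappa)$, every fixed $h>0$ is admissible for large $T$, so $\Lambda$ need not be known.

The same bound shows that the region
\[
{\mathcal R}=\big\{(\delta',\tau'):\ \Psi^-\big(\bZ-{\mathbf m}(\delta',\tau')\big)\leq q^*\big\}
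\]
contains the true jumps and break points with probability at least $1-\alpha-2T^{-1/10}$. Let $K_0$ be the number of latent groups, that is, the number of distinct $\tau_i$ among subjects with $\delta_i\neq0$. The smallest number of groups occurring in ${\mathcal R}$ is a lower confidence bound for $K_0$. It holds simultaneously with the analogous bound for the number of subjects with breaks. Neither bound needs separated break points or balanced groups.

Theorem~\ref{thm4} concerns level and coverage, and the power depends on the choice of $\Psi$. The margin acts on the scale of a single path. It is therefore costly for statistics which magnify small averages, such as a $\sqrt N$-scaled mean of weakly dependent subjects. For the maximum alone, the bounds of B\"ucher and Decker (2026) are faster and allow larger $N$. Theorem~\ref{thm2} shows that Gaussian approximation of that quality cannot extend to all symmetric statistics. Indeed, $d(\cdot,\cD)$ is symmetric and $1$-Lipschitz, and it vanishes at $\bZ^\epsilon$.

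\section{Conclusion}\label{sec5}

Under Assumption~\ref{ass1}, a functional panel with unrestricted cross-sectional dependence obeys an invariance principle up to relabelling. For $N\geq4T$ and $\rho_{NT}\leq1$ the worst-case error has order $\rho_{NT}$, and \eqref{iff} is the exact condition for it to vanish. One bootstrap then calibrates all symmetric CUSUM-based procedures, up to a margin of that order.

Two questions remain open. First, for i.i.d.\ innovations, rapidly decaying eigenvalues and superpolynomial $N$, our bounds $\underline\rho_{NT}$ and $\rho_{NT}$ differ in order. Second, the lower bounds concern the Gaussian counterpart, and we have not shown that the bootstrap rate is optimal. We have also not optimised the constants or studied finite-sample performance.

\section*{Appendix A: Proofs of the main asymptotic results}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

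We write $\rho=\rho_{NT}$ and take $T$ large. For a smooth function $F$ on a Euclidean space, let
\[
|\partial^pF|=\sup_z\sum_{j_1,\dots,j_p}|\partial_{j_1}\cdots\partial_{j_p}F(z)| .
\]
If $Y$ is a centred Gaussian element of $\sH$ with $\E\|Y\|^2\leq v$ and covariance eigenvalues $\theta_j$, then
\begin{equation}\label{gtail}
\E\exp\big(\|Y\|^2/(4v)\big)=\prod_j\big(1-\theta_j/(2v)\big)^{-1/2}\leq\sqrt2 .
\end{equation}
The first three propositions give the upper bounds. They are stated under the conditions of Theorem~\ref{thm1}.

\begin{prop}\label{pA1}
There is a non-random set $\cN$ of at most $T^{1/20}$ paths such that
\[
\P\Big(\max_i\min_{g\in\cN}\|G_i-g\|_\infty>700\rho\Big)\leq4/T .
\]
\end{prop}

\begin{prop}\label{pA2}
Let $\Gamma=3\ell T^{1/10}$ and $\nu(y)=(\rho^2+\|y\|^2)^{1/2}$ for $y\in\sH$. For each non-empty $\cA\subset\cN^N$ there is a smooth function $F$, with $|\partial^pF|\leq C\Gamma^{p-1}\rho^{-p}$ for $p=1,2,3$, such that
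\[
f_\cA(\bx)=F\Big(\big(\nu(x_i(t)-g(t))\big)_{i\leq N,\ t\leq T,\ g\in\cN}\Big)
\]
satisfies $I\big(d_\cG(\bx,\cA)\leq700\rho\big)\leq f_\cA(\bx)\leq I\big(d_\cG(\bx,\cA)\leq713\rho\big)$.
\end{prop}

\begin{prop}\label{pA3}
If a random panel ${\mathbf Y}$ satisfies $\max_\cA|\E f_\cA({\mathbf Y})-\E f_\cA(\bG)|\leq\theta$, then there is a coupling with $\P\big(d_\cG({\mathbf Y},\bG)>1413\rho\big)\leq\theta+4/T$.
\end{prop}

The lower bounds use the following linear functionals. A {\em contrast} is a pair $a=(j,{\mathcal I})$, where $\lambda_j>0$ and ${\mathcal I}\subset\{1,\dots,T\}$ is an interval of $3q$ integers for some integer $q\geq1$. Let $p_{\mathcal I}$ equal $-1$, $2$, $-1$ on the successive thirds of ${\mathcal I}$, and zero elsewhere. Put
\[
y_a(x)=(6qT)^{-1/2}\sum_{t=1}^Tp_{\mathcal I}(t)\langle x(t),\psi_j\rangle .
\]
A family of contrasts is {\em disjoint} if members with the same $j$ have disjoint intervals. Let $W$ be the path with $W(0)=0$ and i.i.d.\ ${\sf N}(0,\Lambda/T)$ increments, and let $\kappa_a$ be the variance of $y_a(W)$. The two halves of the sample are $\{t\leq T/2\}$ and $\{t>T/2\}$.

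\begin{prop}\label{pA4}
(i) For a disjoint family, $\sum_ay_a(x)^2\leq\|x\|_\infty^2$.

(ii) The value $y_a(x)$ is unchanged by the CUSUM transform. With $x(0)=0$, it is a linear function of the increments $\langle x(t)-x(t-1),\psi_j\rangle$, $t\in{\mathcal I}$.

(iii) If $\lambda_j>0$ and $1\leq m\leq T/6$, each half of the sample carries $m$ disjoint contrasts in direction $\psi_j$ with $\kappa_a\geq\lambda_j/(51m)^2$.

(iv) With $D=128L$, the first half carries a disjoint family of $D$ contrasts with $\kappa_a\geq s_L^2/(102D)^2$.
\end{prop}

\begin{prop}\label{pA5}
Let $Q$ be even and $u\geq1$. Let ${\mathcal V}$ be a family of at most $e^{uQ}$ subspaces of ${\mathbb R}^Q$, each of dimension at most $Q/2$. Let $z_a$ be countably many independent standard normal vectors in ${\mathbb R}^Q$. Suppose that the weights $\omega_a\geq0$ have sum $\omega\in(0,\infty)$ and $\max_a\omega_a\leq\omega/(64u)$. Then, with probability at least $1-e^{-Q}$,
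\[
\min_{V\in{\mathcal V}}\sum_a\omega_a\dist^2(z_a,V)\geq Q\omega/4 ,
\]
where $\dist$ is the Euclidean distance.
\end{prop}

\noindent{\bf Proof of Theorem~\ref{thm1}}.\ \ Since $\sqrt{\lambda_1\ell}/L\leq\rho\leq1$, both $\ell$ and $1/\rho$ are at most $C(\ln T)^2$. We write $T^{o(1)}$ for factors bounded by $C(\ln T)^C$.

The Beveridge--Nelson decomposition (Phillips and Solo, 1992) gives
\begin{equation}\label{BN}
\epsilon_{it}=\zeta_{it}+r_{i,t-1}-r_{it},\qquad r_{it}=\sum_{j\geq0}\sum_{k=1}^N\Big(\sum_{j'>j}{\mathbf A}_{ikj'}\Big)\eta_{k,t-j}.
\end{equation}
By the triangle inequality for the sub-Gaussian Orlicz norm, $\zeta_{it}$ and $r_{it}$ satisfy the exponential moment bound of Assumption~\ref{ass1}(i) with $C_AC_\eta$ in place of $C_\eta$. Hence
\begin{equation}\label{rem}
\P\Big(\max_{i\leq N,\ 0\leq t\leq T}\|r_{it}\|>2C_AC_\eta\sqrt\ell\Big)\leq2N(T+1)e^{-4\ell}\leq1/T .
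\end{equation}
Let $S_i^\circ(t)=T^{-1/2}\sum_{s\leq t}\zeta_{is}$. Outside the event in \eqref{rem}, $\|\bS-\bS^\circ\|_\infty\leq C\sqrt{\ell/T}\leq\rho$.

The derivatives of $\nu$ at $y$ in a direction $z$ are
\begin{equation}\label{nu}
\nu'=\frac{\langle y,z\rangle}{\nu},\qquad \nu''=\frac{\|z\|^2-(\nu')^2}{\nu},\qquad \nu'''=-\frac{3\nu'\nu''}{\nu}.
\end{equation}
They are bounded by $\|z\|$, $\|z\|^2/\rho$ and $3\|z\|^3/\rho^2$. By Proposition~\ref{pA2} and the chain rule, the third derivative of $f_\cA$ in a direction $\by$ is everywhere at most $C\Gamma^2\rho^{-3}\|\by\|_\infty^3$ in absolute value.

The panel $\bS^\circ$ is a sum of $T$ independent panels, of which the $s$-th has entries $T^{-1/2}\zeta_{is}I(s\leq t)$. The panel $\bG$ is the corresponding sum with $\gamma_{is}$. Replace the summands one at a time and expand $f_\cA$ to second order. The expected terms of order at most two agree, because the means and covariance operators agree. The exponential moment bounds and \eqref{gtail} give $\E\max_i\|\zeta_{is}\|^3+\E\max_i\|\gamma_{is}\|^3\leq C\ell^{3/2}$, whatever the dependence over $i$. Therefore
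\[
\max_\cA|\E f_\cA(\bS^\circ)-\E f_\cA(\bG)|\leq C\Gamma^2\rho^{-3}\ell^{3/2}T^{-1/2}\leq T^{-3/10+o(1)} .
\]
Proposition~\ref{pA3} now couples $\bS^\circ$ with $\bG$. We extend this coupling by drawing $\bS$ from its conditional distribution given $\bS^\circ$. Then $d_\cG(\bS,\bG)\leq1414\rho$, except with probability $T^{-3/10+o(1)}+5/T\leq T^{-1/4}$. The CUSUM transform at most doubles the distance.\hfill$\Box$

\medskip

\noindent{\bf Proof of Theorem~\ref{thm2}}.\ \ Let $Q$ be the power of two with $2T\leq Q<4T$, and let $(w_p(k))_{p,k\leq Q}$ be a Hadamard matrix. Its entries are $\pm1$ and its rows are orthogonal. Let $J_t$ be i.i.d.\ uniform on $\{1,\dots,Q\}$, independent of all other variables. Then $\E[w_p(J_t)w_{p'}(J_t)]=I(p=p')$. Put $D=128L$.

We construct three arrays. In each, $\epsilon_{it}=\eta_{it}=\zeta_{it}$, and each subject taken alone is a sequence of independent centred Gaussian elements with covariance at most $\Lambda$. Assumption~\ref{ass1} then follows from \eqref{gtail}.

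\smallskip

{\em The first array.} Let $Y_t$ be i.i.d.\ ${\sf N}(0,\Lambda)$, set $w_i\equiv0$ for $i>Q$, and put $\epsilon_{it}=w_i(J_t)Y_t$. The paths $G_1,\dots,G_Q$ are independent copies of $W$. By Proposition~\ref{pA4}(ii), for any disjoint family the vectors
\[
z_a=\kappa_a^{-1/2}\big(y_a(Z_i^G)\big)_{i\leq Q}
\]
are independent and standard normal.

For every $\bx\in\cD$ there is a set ${\mathcal J}\subset\{1,\dots,Q\}$ with $|{\mathcal J}|\leq T$ such that, for all contrasts $a$ and permutations $\pi$,
\begin{equation}\label{span}
\big(y_a(x_{\pi(i)})\big)_{i\leq Q}\in V({\mathcal J},\pi):={\rm span}\big\{(w_{\pi(i)}(k))_{i\leq Q}:\ k\in{\mathcal J}\big\}.
\end{equation}
Indeed, this holds for $\bZ^\epsilon$ with ${\mathcal J}=\{J_1,\dots,J_T\}$, and the property defines a closed set. Summing Proposition~\ref{pA4}(i) over $i\leq Q$ gives
\begin{equation}\label{key}
Q\max_i\|Z_i^G-x_{\pi(i)}\|_\infty^2\geq\sum_a\kappa_a\dist^2\big(z_a,V({\mathcal J},\pi)\big).
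\end{equation}
Each of these subspaces has dimension at most $T\leq Q/2$.

When $\pi$ is the identity, there are at most $2^Q$ subspaces. Take $64$ contrasts in direction $\psi_1$ in the second half, as in Proposition~\ref{pA4}(iii), and call this family ${\mathcal F}$. Apply Proposition~\ref{pA5} with $u=1$ and $\omega_a=\lambda_1/(51\cdot64)^2$. With probability at least $1-e^{-2T}$,
\begin{equation}\label{lab}
\min_{\mathcal J}\sum_{a\in{\mathcal F}}\kappa_a\dist^2\big(z_a,V({\mathcal J},{\rm id})\big)\geq Q\lambda_1/816^2 .
\end{equation}
Together with \eqref{key}, this proves (iii).

When $\pi$ is arbitrary, each $w_{\pi(i)}$ is one of $Q+1$ rows. There are thus at most $2^Q(Q+1)^Q\leq e^{2LQ}$ subspaces, and we use Proposition~\ref{pA5} with $u=2L$. We distinguish two cases.

If $v_L^2<128s_L^2/L$, take the family in Proposition~\ref{pA4}(iv) with equal weights $s_L^2/(102D)^2$. This is allowed since $D=64u$, and \eqref{key} gives $d(\bZ^G,\cD)\geq s_L/(204\sqrt D)$.

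Otherwise, take one contrast from Proposition~\ref{pA4}(iii) for each $j>L$ with $\lambda_j>0$, with weight $\lambda_j/51^2$. This is allowed since $\lambda_{L+1}\leq(s_L/L)^2\leq v_L^2/(128L)$, and it gives $d(\bZ^G,\cD)\geq v_L/102$. In both cases
\begin{equation}\label{low1}
\P\big(d(\bZ^G,\cD)\geq c\rho_T\big)\geq1-e^{-2T}.
\end{equation}

\smallskip

{\em The second and third arrays.} Suppose that $\ln N\geq12D$. Divide the subjects into $Q$ types, each with at least $\sqrt N$ members. We arrange that certain extreme paths reveal their type, so that a good matching must respect types and \eqref{lab} applies.

There are sets $B_1,\dots,B_Q\subset\{1,\dots,D\}$ with
\begin{equation}\label{code}
|B_p\setminus B_{p'}|\geq D/8\qquad\text{for all }p\neq p'.
\end{equation}
Indeed, for independent uniformly random subsets, Hoeffding's inequality bounds the probability that \eqref{code} fails by $Q^2e^{-D/32}<1$. Let $g_t$ and $g_{itj}$ be independent ${\sf N}(0,1)$ variables.

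For the second array, identify $\{1,\dots,D\}$ with the contrasts in Proposition~\ref{pA4}(iv), and put $\kappa_*=s_L^2/(102D)^2$. For a subject $i$ of type $p$, define
\[
\epsilon_{it}=\sum_{(j,{\mathcal I})\in B_p}I(t\in{\mathcal I})\sqrt{\lambda_j}\,g_{itj}\psi_j+I(t>T/2)\,w_p(J_t)\sqrt{\lambda_1}\,g_t\psi_1 .
\]
The third array is used only if $\lambda_{D+1}>0$. Identify $\{1,\dots,D\}$ with contrasts from Proposition~\ref{pA4}(iii), one in each of the directions $\psi_2,\dots,\psi_{D+1}$, and put $\kappa_*=\lambda_{D+1}/51^2$. For a subject $i$ of type $p$, define
\[
\epsilon_{it}=\sum_{(j,{\mathcal I})\in B_p}\sqrt{\lambda_j}\,g_{itj}\psi_j+w_p(J_t)\sqrt{\lambda_1}\,g_t\psi_1 .
\]
The third array is i.i.d.\ over time. By Proposition~\ref{pA4}(ii), both arrays have the following properties.
\begin{itemize}
\item[(a)] For $\bx\in\cD$ and $i$ of type $p$, we have $y_a(x_i)=0$ for all $a\in\{1,\dots,D\}\setminus B_p$.
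\item[(b)] The variables $y_a(Z_i^G)$, with $i$ of type $p$ and $a\in B_p$, are independent, centred and normal, with variance at least $\kappa_*$.
\item[(c)] For $a\in{\mathcal F}$ and $\bx\in\cD$, both $y_a(x_i)$ and $y_a(Z_i^G)$ depend on $i$ only through its type. Indexed by type, the former vectors lie in one subspace $V({\mathcal J},{\rm id})$. The latter equal $\kappa_a^{1/2}z_a$, where the $z_a$ are independent standard normal vectors.
\end{itemize}

Let $\chi=(\ln N/(12D))^{1/2}\geq1$. Call a subject $i$ of type $p$ {\em extreme} if $y_a(Z_i^G)\geq\chi\sqrt{\kappa_*}$ for all $a\in B_p$. A standard normal variable exceeds $\chi\geq1$ with probability at least $e^{-3\chi^2}$. By (b), the subjects of a given type are extreme independently, each with probability at least $e^{-3\chi^2D}=N^{-1/4}$. So every type $p$ has an extreme subject $i_p$, except with probability $Q\exp(-N^{1/4})\leq e^{-2T}$. We work on the event where this and \eqref{lab} both hold. It has probability at least $1-e^{-T}$.

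Take $\bx\in\cD$ and a permutation $\pi$. Suppose first that some $\pi(i_p)$ has a type other than $p$. Then (a), \eqref{code} and Proposition~\ref{pA4}(i) give
\[
\|Z_{i_p}^G-x_{\pi(i_p)}\|_\infty^2\geq\chi^2\kappa_*D/8=\kappa_*\ln N/96 .
\]
Suppose instead that $\pi(i_p)$ has type $p$ for every $p$. Sum Proposition~\ref{pA4}(i), for the family ${\mathcal F}$, over $i_1,\dots,i_Q$. By (c) and \eqref{lab}, $\max_p\|Z_{i_p}^G-x_{\pi(i_p)}\|_\infty^2\geq\lambda_1/816^2$. We conclude that
\begin{equation}\label{low2}
\P\Big(d(\bZ^G,\cD)\geq c\big(\sqrt{\kappa_*\ln N}\wedge1\big)\Big)\geq1-e^{-T}.
\end{equation}

\smallskip

{\em Conclusion.} If $\ln N<12D$, then $\rho_{NT}$ and $\underline\rho_{NT}$ are at most $41\rho_T$, because $\lambda_{D+1}\leq(s_L/L)^2$. In that case \eqref{low1} proves (i) and (ii). Now let $\ln N\geq12D$. For (i), note that $\rho_{NT}\leq\rho_T+\sqrt{\ln N}\,s_L/L$. Use \eqref{low1} if the first term is the larger, and otherwise use \eqref{low2} for the second array. For (ii), choose in the same way between the first and third arrays.\hfill$\Box$

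\medskip

\noindent{\bf Proof of Corollary~\ref{cor1}}.\ \ For fixed $k$, the Cauchy--Schwarz inequality gives $s_L/\sqrt L\leq s_k/\sqrt L+v_k$. Letting $L\to\infty$ and then $k\to\infty$ shows that $\rho_T\to0$. Hence \eqref{iff} is equivalent to $\rho_{NT}\to0$, and it holds if $N=O(T^\kappa)$. Theorem~\ref{thm1} gives sufficiency in both parts.

If \eqref{iff} fails, then $\rho_{NT}$ is bounded away from zero along a subsequence. Since $\rho_T\to0$, eventually $N\geq4T$ along it. Theorem~\ref{thm2}(i) gives necessity in (i).

If $N$ is not $O(T^\kappa)$ for any $\kappa$, choose $T_k\to\infty$ such that the corresponding $N_k$ and $L_k$ satisfy $\ln N_k\geq2^k(128L_k+1)$. Put
\[
\lambda_j=\sum_{k\geq1}\frac{I(j\leq128L_k+1)}{\ln N_k}.
\]
This sequence is non-increasing, its sum is at most one, and $\lambda_{128L_k+1}\ln N_k\geq1$. Theorem~\ref{thm2}(ii) gives necessity in (ii).\hfill$\Box$

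\medskip

\noindent{\bf Proof of Theorem~\ref{thm3}}.\ \ Let $\P^*$ and $\E^*$ be conditional on all the innovations. Under $\P^*$, the panel $\bG^*$ has its conditional distribution given the data. Define $V_{ik}$ and $\bG^\circ$ like $U_{ik}$ and $\bG^*$, with $\zeta_{it}$ in place of $X_{it}$.

By \eqref{BN}, $U_{ik}-V_{ik}$ is a signed sum of four of the $r_{it}$, plus a break term. The break term is non-zero for at most one $k$ and has norm at most $b\|\delta_i\|$. Outside the event in \eqref{rem},
\[
\max_{i,t}\E^*\|G_i^*(t)-G_i^\circ(t)\|^2\leq C\big(\ell/b+b^2T^{2/7}/T\big)\leq CT^{-1/21}.
\]
By \eqref{gtail} and a union bound, we then have
\begin{equation}\label{bootrem}
\P^*\big(\|\bG^*-\bG^\circ\|_\infty>\rho\big)\leq1/T .
\end{equation}

Next consider the operators $\E^*[G_i^\circ(t)\otimes G_{i'}^\circ(t')]-\E[G_i(t)\otimes G_{i'}(t')]$. Let $\Delta$ be the largest of their Hilbert--Schmidt norms and absolute traces. By independence over time, each of them equals
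\begin{equation}\label{cov}
\frac1T\sum_{k\leq(t\wedge t')/(2b)}\big(V_{ik}\otimes V_{i'k}-\E[V_{ik}\otimes V_{i'k}]\big),
\end{equation}
up to an operator of trace norm at most $2b\tr\Lambda/T$.

For independent centred elements $Y_k$ of a Hilbert space and $p\geq2$, symmetrisation and the Khintchine--Kahane inequality (Ledoux and Talagrand, 1991) give
\[
\Big\|\sum_kY_k\Big\|_{L^p}\leq C\sqrt p\,\Big(\sum_k\|Y_k\|_{L^p}^2\Big)^{1/2}.
\]
Since $\|\zeta_{it}\|_{L^{2p}}\leq C\sqrt p$, this yields $\|V_{ik}\|_{L^{2p}}\leq Cp\sqrt b$. A second application bounds the $L^p$ norms of the Hilbert--Schmidt norm and of the trace of \eqref{cov} by $Cp^{5/2}\sqrt{b/T}$. There are at most $N^2T$ sums of the form \eqref{cov}. Taking $p=\ell$ gives $\E\Delta\leq T^{-1/3+o(1)}$.

Let $\Sigma^\circ$ be the conditional covariance operator of $\bG^\circ$, and let $\Sigma$ be the covariance operator of $\bG$, which we take independent of everything else. With $D^2$ denoting the Hessian, Gaussian interpolation gives
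\[
\E^*f_\cA(\bG^\circ)-\E f_\cA(\bG)=\frac12\int_0^1\E^*\tr\Big[D^2f_\cA\big(\sqrt u\,\bG^\circ+\sqrt{1-u}\,\bG\big)(\Sigma^\circ-\Sigma)\Big]du .
\]
By the chain rule, the Hessian has two parts. The first contains products of two gradients of $\nu$, each of norm at most one, and contributes at most $|\partial^2F|\Delta$ to the trace. The second contains Hessians of $\nu$ and, by \eqref{nu}, contributes at most $2|\partial F|\Delta/\rho$. Thus
\[
\max_\cA|\E^*f_\cA(\bG^\circ)-\E f_\cA(\bG)|\leq C\Gamma\rho^{-2}\Delta .
\]
The right-hand side has expectation at most $T^{-7/30+o(1)}$. By Markov's inequality and \eqref{rem}, there is an event of probability at least $1-T^{-1/10}$ on which it is at most $T^{-1/10}/2$ and \eqref{bootrem} holds.

On this event, Proposition~\ref{pA3} couples $\bG^\circ$ with $\bG$. Join this coupling to those in \eqref{bootrem} and \eqref{upper} along their common marginals. Then $d_\cG(\bG^*,\bS)\leq C\rho$, except with probability $T^{-1/10}/2+5/T+T^{-1/4}\leq T^{-1/10}$. It remains to apply the CUSUM transform.\hfill$\Box$

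\medskip

\noindent{\bf Proof of Theorem~\ref{thm4}}.\ \ Put $\theta=T^{-1/10}$, and write $\Psi$ and $\Psi^\pm$ for the values at $\bZ^\epsilon$. By symmetry, $d_\cG(\bx,\by)<h$ implies $\Psi^-(\bx)\leq\Psi(\by)\leq\Psi^+(\bx)$. On the event of Theorem~\ref{thm3}, it follows that for all real $q$,
\[
\P(\Psi^->q)\leq\P^*\big(\Psi(\bZ^*)>q\big)+\theta,\qquad \P(\Psi^+\geq q)\geq\P^*\big(\Psi(\bZ^*)\geq q\big)-\theta .
\]
Hence $q_0\leq q^*\leq q_1$ on that event, where
\[
q_0=\inf\{q:\P(\Psi^->q)\leq\alpha+\theta\},\qquad q_1=\sup\{q:\P(\Psi^+\geq q)\geq\alpha-\theta\}
\]
are non-random and possibly infinite. By one-sided continuity, $\P(\Psi^->q_0)\leq\alpha+\theta$ and $\P(\Psi^+\geq q_1)\geq\alpha-\theta$. The event fails with probability at most $\theta$, which gives \eqref{level}.

In the Lipschitz case $|\Psi^\pm-\Psi|\leq h$. Therefore
\[
\P(\Psi>q_0)\leq\alpha+\theta+\P(|\Psi-q_0|\leq h),\qquad \P(\Psi>q_1)\geq\alpha-\theta-\P(|\Psi-q_1|\leq h),
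\]
and \eqref{exact} follows in the same way.\hfill$\Box$

\section*{Appendix B: Proofs of technical results}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

\noindent{\bf Proof of Proposition~\ref{pA1}}.\ \ The argument combines the clustering of Gaussian samples around a Cameron--Martin ball (Goodman, 1988) with the entropy bound of Kuelbs and Li (1993). We use three standard facts (Borell, 1975; Lifshits, 2012). Let $Y$ be a centred Gaussian element of a separable Banach space with closed unit ball ${\mathcal U}$. Let ${\mathcal K}$ be the unit ball of its Cameron--Martin space, let $\sigma^2$ be the supremum of its variances over linear functionals of norm at most one, and let $\Phi$ be the standard normal distribution function. For $a,r>0$ and $g\in{\mathcal K}$,
\begin{align}
\P(\|Y\|>\E\|Y\|+r\sigma)&\leq e^{-r^2/2},\label{conc}\\
\P(Y\in a\,{\mathcal U}+r{\mathcal K})&\geq\Phi\big(\Phi^{-1}(\P(Y\in a\,{\mathcal U}))+r\big),\label{borell}\\
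\P(Y\in rg+a\,{\mathcal U})&\geq e^{-r^2/2}\,\P(Y\in a\,{\mathcal U}).\label{shift}
\end{align}

We apply them in $(\sH^T,\|\cdot\|_\infty)$. Write $W=W'+W''$, where $W'$ is the projection on the first $L$ eigenvectors. Doob's inequality gives $\E\|W''\|_\infty\leq2v_L$. For $W''$ we also have $\sigma\leq\sqrt{\lambda_{L+1}}\leq s_L/L$. By \eqref{conc},
\begin{equation}\label{tailpart}
\P(\|W''\|_\infty>2\rho)\leq e^{-2\ell}.
\end{equation}

A standard Brownian motion $B$ satisfies $\P(\sup_{[0,1]}|B|\leq a)\geq\exp(-\pi^2/(8a^2))$ for every $a>0$. To see this, stop the martingale $e^{\pi^2t/(8a^2)}\cos(\pi B_t/(2a))$ at time one or on leaving $(-a,a)$. Apply this bound to the independent non-zero coordinates of $W'$, giving the $j$-th the squared radius $a^2\sqrt{\lambda_j}/s_L$. We obtain
\begin{equation}\label{small}
\P(\|W'\|_\infty\leq a)\geq\exp\big(-\pi^2s_L^2/(8a^2)\big).
\end{equation}
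For $a=s_L/\sqrt L\leq2\rho$, this probability is at least $e^{-2L}\geq\Phi(-2\sqrt L)$. Let ${\mathcal K}$ be the Cameron--Martin ball of $W'$, which is compact. Since $5\sqrt\ell\geq2\sqrt L+2\sqrt\ell$, \eqref{borell} and \eqref{tailpart} give
\[
\P(W\notin{\mathcal B})\leq2e^{-2\ell},\qquad {\mathcal B}=5\sqrt\ell\,{\mathcal K}+4\rho\,{\mathcal U}.
\]

By Assumption~\ref{ass1}(ii), there is a centred Gaussian path $G_i'$, independent of $G_i$, such that $G_i+G_i'$ and $G_i-G_i'$ are both distributed as $W$. As ${\mathcal B}$ is convex, $\P(G_i\notin{\mathcal B})\leq2\P(W\notin{\mathcal B})$. So all the $G_i$ lie in ${\mathcal B}$, except with probability $4Ne^{-2\ell}\leq4/T$.

It remains to cover ${\mathcal K}$. Let $g_1,\dots,g_M\in{\mathcal K}$ have pairwise distances greater than $\varepsilon$. The sets $rg_m+(r\varepsilon/2){\mathcal U}$ are disjoint, so \eqref{shift} and \eqref{small} give
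\[
\ln M\leq\frac{r^2}2+\frac{\pi^2s_L^2}{2r^2\varepsilon^2}.
\]
Choosing $r^2=\pi s_L/\varepsilon$ and $\varepsilon=40\pi s_L/L$ yields $M\leq e^{L/40}\leq T^{1/20}$. A maximal family of this kind is an $\varepsilon$-net of ${\mathcal K}$. Let $\cN$ be this net multiplied by $5\sqrt\ell$. Every point of ${\mathcal B}$ is within $(200\pi+4)\rho\leq700\rho$ of $\cN$.\hfill$\Box$

\medskip

\noindent{\bf Proof of Proposition~\ref{pA2}}.\ \ {\em Step 1: a formula for the distance.} Fix ${\mathbf g}=(g_1,\dots,g_N)\in\cN^N$. For a class ${\mathcal C}\in\cG$ and a set $B\subset\cN$, let $n({\mathcal C},B)$ be the number of $i\in{\mathcal C}$ with $g_i\in B$.

The inequality $d_\cG(\bx,{\mathbf g})\leq r$ means that, in each class, the bipartite graph joining $g_{i'}$ to $x_i$ when $\|x_i-g_{i'}\|_\infty\leq r$ has a perfect matching. By the theorem of Hall (1935), this holds if and only if every set of $k$ indices $i'$ has at least $k$ neighbours. The neighbours depend only on the set of values $g_{i'}$. So the condition is that, for all ${\mathcal C}$ and $B$, at least $n({\mathcal C},B)$ of the paths $x_i$, $i\in{\mathcal C}$, lie within $r$ of $B$. Writing $\min^{(k)}$ for the $k$-th smallest value, we obtain
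\begin{equation}\label{hall}
d_\cG(\bx,\cA)=\min_{{\mathbf g}\in\cA}\ \max_{({\mathcal C},B):\,n({\mathcal C},B)\geq1}\ \mathop{{\min}^{(n({\mathcal C},B))}}_{i\in{\mathcal C}}\ \min_{g\in B}\ \max_{t\leq T}\|x_i(t)-g(t)\| .
\end{equation}

The expression inside the first minimum depends on ${\mathbf g}$ only through the number of times each element of $\cN$ occurs in each class. That minimum can thus be restricted to at most $(N+1)^{|\cG||\cN|}$ terms, where $|\cG||\cN|\leq T^{1/10}$. The other four layers have at most $|\cG|2^{|\cN|}$, $N$, $|\cN|$ and $T$ arguments. Every operation in \eqref{hall} is therefore an order statistic of $n$ numbers, for some $n$ with $\ln(2n)\leq\Gamma$.

\smallskip

{\em Step 2: smoothing one order statistic.} Let $z_{(k)}$ be the $k$-th largest coordinate of $z\in{\mathbb R}^n$. Let $\beta>0$ and $\varphi(u)=1/(1+e^{-u})$, and define $m=m(z)$ by
\begin{equation}\label{fermi}
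\sum_{i=1}^n\varphi(u_i)=k-\frac12,\qquad u_i=\beta(z_i-m).
\end{equation}
This is the equation for the Fermi level in statistical physics; Amos, Koltun and Kolter (2019) use one of the same form for differentiable top-$k$ selection. The solution is unique, and it is smooth by the implicit function theorem.

If $m>z_{(k)}+\ln(2n)/\beta$, all but at most $k-1$ terms in \eqref{fermi} are below $1/(2n)$, and the sum is below $k-1/2$. If $m<z_{(k)}-\ln(2n)/\beta$, at least $k$ terms exceed $1-1/(2n)$, and the sum is above $k-1/2$. Hence
\begin{equation}\label{approx}
|m(z)-z_{(k)}|\leq\ln(2n)/\beta .
\end{equation}

Differentiating \eqref{fermi} gives $\partial_im=P_i(\vartheta(u_1),\dots,\vartheta(u_n))$, where $\vartheta=\ln\varphi'$ and $P_i(y)=e^{y_i}/\sum_je^{y_j}$. The derivatives $\vartheta'=1-2\varphi$ and $\vartheta''=-2\varphi'$ are bounded by one. From $\partial_jP_i=P_i(I(i=j)-P_j)$ we get
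\[
\sum_{i,j}|\partial_jP_i|\leq2,\qquad \sum_{i,j,j'}|\partial_j\partial_{j'}P_i|\leq6 .
\]
Now $|\partial m|=1$, so $|\partial u_i|\leq2\beta$ and $|\partial(\vartheta\circ u_i)|\leq2\beta$. This gives $|\partial^2m|\leq4\beta$. In turn, $|\partial^2u_i|\leq4\beta^2$ and $|\partial^2(\vartheta\circ u_i)|\leq8\beta^2$. Therefore $|\partial^3m|\leq6(2\beta)^2+2\cdot8\beta^2=40\beta^2$.

\smallskip

{\em Step 3: composition.} Say that $F\in{\mathcal S}(a)$ if $|\partial F|\leq1$, $|\partial^2F|\leq a$ and $|\partial^3F|\leq3a^2/2$. Suppose that $F\in{\mathcal S}(a)$ and $F_1,\dots,F_n\in{\mathcal S}(a')$. The chain rule bounds the three norms of $F(F_1,\dots,F_n)$ by $1$, $a+a'$ and $3a^2/2+3aa'+3a'^2/2$. So the composition lies in ${\mathcal S}(a+a')$. By Step 2, $m\in{\mathcal S}(6\beta)$.

Take $\beta=\Gamma/\rho$ and replace every order statistic in \eqref{hall} by its smooth version. This gives a function $\widetilde F\in{\mathcal S}(30\beta)$, which we evaluate at the numbers $\nu(x_i(t)-g(t))$. Order statistics are $1$-Lipschitz for the maximum norm, and $0\leq\nu(y)-\|y\|\leq\rho$. By \eqref{approx}, the resulting value is within $6\rho$ of $d_\cG(\bx,\cA)$.

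Let $\phi:{\mathbb R}\to[0,1]$ be a fixed smooth function which equals one on $(-\infty,0]$ and zero on $[1,\infty)$. Then $F=\phi(\widetilde F/\rho-706)$ gives the two required inequalities for $f_\cA$, and the chain rule gives $|\partial^pF|\leq C\Gamma^{p-1}\rho^{-p}$.\hfill$\Box$

\medskip

\noindent{\bf Proof of Proposition~\ref{pA3}}.\ \ As in Chernozhukov, Chetverikov and Kato (2014), we pass from smooth test functions to a coupling by the theorem of Strassen (1965); see also Dudley (2002, Section 11.6). For random elements $X$ and $Y$ of a complete separable metric space, it states the following. If $\P(X\in A)\leq\P(d(Y,A)\leq r)+\theta$ for all closed $A$, then some coupling has $\P(d(X,Y)>r)\leq\theta$. We apply it to panels modulo the permutations which preserve $\cG$, and lift the coupling to panels using conditional distributions.

Given a closed set $A$ of panels, let $\cA$ consist of those ${\mathbf g}\in\cN^N$ for which $d_\cG(\bx,{\mathbf g})\leq700\rho$ for some $\bx\in A$. If $\cA$ is empty, Proposition~\ref{pA1} gives $\P(\bG\in A)\leq4/T$. Otherwise, Propositions~\ref{pA1} and~\ref{pA2} give
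\begin{align*}
\P(\bG\in A)&\leq\P\big(d_\cG(\bG,\cA)\leq700\rho\big)+4/T\leq\E f_\cA({\mathbf Y})+\theta+4/T\\
&\leq\P\big(d_\cG({\mathbf Y},\cA)\leq713\rho\big)+\theta+4/T\\
&\leq\P\big(d_\cG({\mathbf Y},A)\leq1413\rho\big)+\theta+4/T .
\end{align*}
This is the hypothesis of Strassen's theorem.\hfill$\Box$

\medskip

\noindent{\bf Proof of Proposition~\ref{pA4}}.\ \ (i) Consider the inner product $T^{-1}\sum_t\langle x(t),x'(t)\rangle$ on paths. For a disjoint family, the paths $\sqrt{T/(6q)}\,p_{\mathcal I}\psi_j$ are orthonormal, and the $y_a(x)$ are the corresponding coefficients. Bessel's inequality gives the claim.

(ii) The function $p_{\mathcal I}$ sums to zero and is symmetric about the midpoint of ${\mathcal I}$. It therefore annihilates affine functions of $t$, which gives the first claim. Summation by parts gives
\[
y_a(x)=(6qT)^{-1/2}\sum_{s}\Big(\sum_{t\geq s}p_{\mathcal I}(t)\Big)\langle x(s)-x(s-1),\psi_j\rangle ,
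\]
and the inner sum vanishes for $s\notin{\mathcal I}$.

(iii) On the last third of ${\mathcal I}$, the inner sum takes the values $-q,\dots,-1$, whose squares add up to at least $q^3/3$. Hence $\kappa_a\geq\lambda_jq^2/(18T^2)$. With $q=\lfloor T/(6m)\rfloor\geq T/(12m)$, either half holds $m$ disjoint intervals of length $3q$. For these, $\kappa_a\geq\lambda_j/(2592m^2)\geq\lambda_j/(51m)^2$.

(iv) For $j\leq L$, let $m_j=\lfloor2D\sqrt{\lambda_j}/s_L\rfloor\leq2D\leq T/6$. Then $\sum_{j\leq L}m_j\geq2D-L\geq D$. Apply (iii) with $m=m_j$ whenever $m_j\geq1$, and keep $D$ of the resulting contrasts.\hfill$\Box$

\medskip

\noindent{\bf Proof of Proposition~\ref{pA5}}.\ \ Fix $V\in{\mathcal V}$ and put $R=\sum_a\omega_a\dist^2(z_a,V)$. The squared distances are independent chi-squared variables with at least $Q/2$ degrees of freedom. Let $\theta=1/(4\max_a\omega_a)$. Since $\ln(1+2x)\geq3x/2$ for $0\leq x\leq1/4$,
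\[
\E e^{-\theta R}\leq\prod_a(1+2\theta\omega_a)^{-Q/4}\leq e^{-3\theta Q\omega/8}.
\]
Markov's inequality gives $\P(R<Q\omega/4)\leq e^{-\theta Q\omega/8}\leq e^{-2uQ}$. A union bound over ${\mathcal V}$ completes the proof.\hfill$\Box$

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Amos, B., Koltun, V. and Kolter, J. Z. (2019). The limited multi-label projection layer. arXiv:1906.08707.
\item Aue, A., Rice, G. and S\"onmez, O. (2018). Detecting and dating structural breaks in functional data without dimension reduction. {\em J. R. Stat. Soc. B} 80, 509--529.
\item Berkes, I., Horv\'ath, L. and Rice, G. (2013). Weak invariance principles for sums of dependent random functions. {\em Stochastic Process. Appl.} 123, 385--403.
\item Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. {\em Invent. Math.} 30, 207--216.
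\item B\"ucher, A. and Decker, C. (2026). Simultaneous change-point inference for high-dimensional functional time series. arXiv:2609.05077.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. {\em Ann. Statist.} 41, 2786--2819.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. {\em Ann. Statist.} 42, 1564--1597.
\item Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
\item Cho, H. (2016). Change-point detection in panel data via double CUSUM statistic. {\em Electron. J. Stat.} 10, 2000--2038.
\item Cho, H. and Fryzlewicz, P. (2015). Multiple-change-point detection for high dimensional time series via sparsified binary segmentation. {\em J. R. Stat. Soc. B} 77, 475--507.
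\item Ding, Y., Li, Q., Shi, Y., Sun, L. and Zhang, L. (2025). Gaussian multiplier bootstrap procedure for the $k$th largest coordinate of high-dimensional statistics. arXiv:2508.14400.
\item Dudley, R. M. (2002). {\em Real Analysis and Probability}. Cambridge University Press.
\item Fan, J., Liao, Y. and Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. {\em Econometrica} 83, 1497--1541.
\item Goodman, V. (1988). Characteristics of normal samples. {\em Ann. Probab.} 16, 1281--1290.
\item Hall, P. (1935). On representatives of subsets. {\em J. London Math. Soc.} 10, 26--30.
\item Horv\'ath, L. and Hu\v{s}kov\'a, M. (2012). Change-point detection in panel data. {\em J. Time Series Anal.} 33, 631--648.
\item Jirak, M. (2015). Uniform change point tests in high dimension. {\em Ann. Statist.} 43, 2451--2483.
\item Kuelbs, J. and Li, W. V. (1993). Metric entropy and the small ball problem for Gaussian measures. {\em J. Funct. Anal.} 116, 133--157.
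\item Ledoux, M. and Talagrand, M. (1991). {\em Probability in Banach Spaces}. Springer.
\item Li, D., Li, R. and Shang, H. L. (2024). Detection and estimation of structural breaks in high-dimensional functional time series. {\em Ann. Statist.} 52, 1716--1740.
\item Lifshits, M. (2012). {\em Lectures on Gaussian Processes}. Springer.
\item Mies, F. and Steland, A. (2023). Sequential Gaussian approximation for nonstationary time series in high dimensions. {\em Bernoulli} 29, 3114--3140.
\item Phillips, P. C. B. and Solo, V. (1992). Asymptotics for linear processes. {\em Ann. Statist.} 20, 971--1001.
\item Song, F. and Feng, L. (2026). High dimensional bootstrap and asymptotic expansion for the $k$-th largest coordinate. arXiv:2604.04785.
\item Strassen, V. (1965). The existence of probability measures with given marginals. {\em Ann. Math. Statist.} 36, 423--439.
\item Tang, X., Zhuang, D. and Zhou, H. (2026). Change-point detection for heterogeneous high-dimensional functional time series. arXiv:2608.13880.
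\item Wu, W. B. and Zhao, Z. (2007). Inference of trends in time series. {\em J. R. Stat. Soc. B} 69, 391--410.
\item Zhai, A. (2018). A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. {\em Probab. Theory Related Fields} 170, 821--845.
\item Zhou, Z. and Dette, H. (2023). Statistical inference for high-dimensional panel functional time series. {\em J. R. Stat. Soc. B} 85, 523--549.
\end{list}}

\end{document}
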